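# The Rate of Fictitious Play in Nondegenerate 2×n Games

Claude

*Autonomous unpublished manuscript*

**Abstract** Berger proved that fictitious play approaches equilibrium in every nondegenerate $2\times n$ game. We determine how fast. In all these games, however ties are broken, the distance to equilibrium is $O(1/t)$ in continuous time and $O(1/\sqrt t)$ in discrete time. If in addition payoffs lie in $[0,1]$ and no mixed strategy has three pure best responses, the Nash gap of the discrete process is at most $1/\sqrt t+O(1/t)$, and the coefficient 1 is optimal. In almost every $2\times n$ game, every discrete process with pure responses either locks in on a strict equilibrium or converges at the exact order $1/\sqrt t$.

*Journal of Economic Literature* classification numbers: C72, D83.

**Key words** Fictitious Play, Rate of Convergence, $2\times n$ Games.

## 1 Introduction

In *fictitious play*, due to Brown (1951), two players meet repeatedly, and each responds optimally to the empirical distribution of the other's past choices. The process has a discrete time version (FP) and a continuous time version (CFP). For both one asks whether the empirical distributions approach the set of Nash equilibria, and if so, how fast.

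The first question has a positive answer for zero-sum games (Robinson, 1951), for $2\times2$ games with suitable tie-breaking (Miyasawa, 1961), and for games with identical interests (Monderer and Shapley, 1996). Convergence can fail in $3\times3$ games (Shapley, 1964) and in degenerate $2\times2$ games (Monderer and Sela, 1996). Berger (2005) proved that CFP and FP approach equilibrium in all nondegenerate $2\times n$ games. His argument excludes limit cycles and gives no rate. Liang, Mohammadi and Zhang (2026) have recently reproved this result under stronger assumptions and extended it to certain nonlinear preferences.

Most work on the second question concerns zero-sum games. There CFP has rate $O(1/t)$ (Harris, 1998), and FP has rate $O(t^{-1/(m+n-2)})$ in $m\times n$ games (Shapiro, 1958). Karlin (1959) conjectured the rate $O(1/\sqrt t)$. This is false in general, see Daskalakis and Pan (2014), Wang (2025), and Abernethy, Lazarsfeld and Wibisono (2026). It holds for diagonal matrices with lexicographic tie-breaking, with a matching lower bound for the identity matrix and pure initial beliefs (Abernethy, Lai and Wibisono, 2021). It also holds for symmetric play in rock-paper-scissors games (Lazarsfeld et al., 2025). Outside the zero-sum class, Gjerstad (1996) found the rate of CFP in generic $2\times2$ games. Brandt, Fischer and Harrenstein (2013) showed that in $2\times n$ games the initial transient of FP can be exponentially long in the size of the game's description. We know of no asymptotic rate for general-sum $2\times n$ games.

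We strengthen Berger's theorem as follows.

- Under his hypothesis, every CFP converges at rate $O(1/t)$ and every FP at Karlin's rate $O(1/\sqrt t)$ (Theorem 1).
- Suppose also that no mixed strategy has three pure best responses. Then FP either converges at rate $O(1/t)$ or spirals into an equilibrium of the matching pennies type. The area enclosed by the spiral at time $t$ is asymptotically at most $2/t$, and under the usual deterministic tie-breaking rules at least $1/(4t)$ (Theorem 2). For payoffs in $[0,1]$ this gives the optimal bound $1/\sqrt t+O(1/t)$ on the Nash gap (Corollary 1).
- In almost every game, the order $1/\sqrt t$ is exact along *every* FP with pure responses that does not lock in on a strict equilibrium (Corollary 2).

For $2\times2$ games of the matching pennies type we also find the exact mean behavior from uniformly random initial beliefs (Theorem 3).

The proofs have a global and a local part. The global part uses Berger's projection to the plane, together with a Lyapunov function. The passage to discrete time follows the ideas of Benaïm, Hofbauer and Sorin (2005). The local part uses the duality gap of an auxiliary zero-sum game, as in Hofbauer (1995) and Harris (1998). The upper bound rests on the observation that this quantity gains little during a long revolution, an idea found in Bailey and Piliouras (2019) and Abernethy, Lai and Wibisono (2021). The lower bound comes from an exact recursion, which forces the integer lengths of the runs of play to increase from each revolution to the next.

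Section 2 contains the definitions. Section 3 proves the upper bounds for all nondegenerate games. Section 4 derives the sharp constants and the lower bounds, and Section 5 treats random initial beliefs.

## 2 Fictitious Play

### 2.1 Notation

A $2\times n$ game $(A,B)$ consists of a $2\times n$ matrix $A$ and an $n\times2$ matrix $B$. The pure strategy pair $(i,j)$ pays $a_{ij}$ to player 1 and $b_{ji}$ to player 2. Mixed strategies are written $\mathbf p\in S_2$ and $\mathbf q\in S_n$, and $BR(\cdot)$ denotes the set of mixed best responses. We put $s^+=\max(s,0)$ and $s^-=\max(-s,0)$.

As in Berger's paper, the game is *nondegenerate* if the entries within each column of $A$ and of $B$ are distinct. We call it *strongly nondegenerate* if, in addition, no $\mathbf p$ has more than two pure best responses. Lebesgue almost every game is strongly nondegenerate.

For a path $(\mathbf p(t),\mathbf q(t))$, let $d(t)$ be the Euclidean distance to the set of Nash equilibria. The *Nash gap* is the sum of the players' gains from deviating optimally,

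$$G(t)=\Big[\max_i(A\mathbf q)_i-\mathbf p\cdot A\mathbf q\Big]+\Big[\max_j(B\mathbf p)_j-\mathbf q\cdot B\mathbf p\Big].$$

It is a Lipschitz function of $(\mathbf p,\mathbf q)$ that vanishes at equilibria, so $G(t)=O(d(t))$.

### 2.2 Discrete Fictitious Play

An FP starts at an arbitrary point $(\mathbf p(1),\mathbf q(1))\in S_2\times S_n$ and satisfies, for $t=1,2,\dots$,

$$(t+1)\mathbf p(t+1)=t\mathbf p(t)+\mathbf b^1(t),\qquad (t+1)\mathbf q(t+1)=t\mathbf q(t)+\mathbf b^2(t), \tag{1}$$

with $\mathbf b^1(t)\in BR(\mathbf q(t))$ and $\mathbf b^2(t)\in BR(\mathbf p(t))$.

We call an FP *pure* if all these responses are pure strategies. A pure FP is *standard* if each player follows one of two rules: she breaks ties by a fixed ranking of her strategies, or she repeats her previous strategy whenever it is still optimal.

### 2.3 Continuous Fictitious Play

A CFP is a locally absolutely continuous path in $S_2\times S_n$, considered for $t\ge1$, such that for almost all $t$

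$$\frac{d}{dt}\big(t\mathbf p(t)\big)=\mathbf b^1(t)\in BR(\mathbf q(t)),\qquad \frac{d}{dt}\big(t\mathbf q(t)\big)=\mathbf b^2(t)\in BR(\mathbf p(t)). \tag{2}$$

To treat both processes together, we let a prime denote the time derivative for CFP and the forward difference for FP.

Constants implicit in $O(\cdot)$ may depend on the game and on the process. Dependence on the process is unavoidable, since a process can rest at an unstable equilibrium for any length of time before it leaves.

## 3 Rates for CFP and FP in 2×n Games

**Theorem 1** *In a nondegenerate $2\times n$ game, every CFP satisfies $d(t)=O(1/t)$, and every FP satisfies $d(t)=O(1/\sqrt t)$.*

*Proof* Put $a_j=a_{1j}-a_{2j}\ne0$ and $M=\max_j|a_j|$. We use Berger's coordinates

$$x=p_1,\qquad y=\sum_j a_jq_j .$$

The $n$ affine functions $x\mapsto(B\mathbf p)_j$ have distinct values at $x=0$, and also at $x=1$. Hence player 2 has a unique best response except at finitely many *breakpoints* in $(0,1)$. If $j$ is the unique best response at $x$, put $g(x)=a_j$. Both processes satisfy

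$$(tx)'=\beta,\qquad (ty)'=\gamma. \tag{3}$$

Here $\beta\in[0,1]$, with $\beta=1$ if $y>0$ and $\beta=0$ if $y<0$. Also $|\gamma|\le M$, with $\gamma=g(x)$ unless $x$ is a breakpoint.

Let $\Omega$ be the relatively open set of states at which both best responses are unique and together form a strict equilibrium. Best response regions are convex. So a process that enters $\Omega$ plays that equilibrium forever, and $d(t)=O(1/t)$.

Let $Z$ be the finite set of points $(\xi,0)$ such that $\xi$ is a breakpoint and some equilibrium has the coordinates $(x,y)=(\xi,0)$.

**Lemma 1** *If an FP or a CFP never enters $\Omega$, then $(x(t),y(t))$ converges to a point of $Z$.*

*Proof* Define the Lipschitz functions

$$w=y^+-xy\ge0,\qquad L=w-\int_0^x g(s)\,ds .$$

Consider first a CFP. We have $w=(\beta-x)y=t\dot xy$. Almost everywhere, $\dot y=0$ on the set of times where $y=0$, and $\dot x=0$ on the set of times where $x$ is a breakpoint. Thus, almost everywhere, $y^+$ has derivative $\beta\dot y$ and $\int_0^xg$ has derivative $\gamma\dot x$. By (3),

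$$\dot w=(\beta-x)\dot y-\dot xy=\gamma\dot x-2\dot xy,\qquad\text{so}\qquad \dot L=-2w/t. \tag{4}$$

Fix an integer $K>1+M/\min_j|a_j|$. We claim that a CFP on $[1,K]$ with $w\equiv0$ either ends in $\Omega$, or has $(x,y)$ constant and in $Z$.

Suppose that $0<x<1$ at some time. On a maximal time interval with this property we have $y=0$, hence $\gamma=0$ almost everywhere. Since $g\neq 0$, $x$ is a breakpoint almost everywhere on this interval, so it is constant by continuity. The interval is therefore all of $[1,K]$. Moreover, $\gamma=0$ says that some best response to $\mathbf p$ makes player 1 indifferent, so $(x,0)\in Z$.

Otherwise $x\equiv1$ or $x\equiv0$, and by symmetry we may take $x\equiv1$. Then $w\equiv0$ gives $y\ge0$. On the other hand, $Ky(K)=y(1)+(K-1)g(1)$ has the strict sign of $g(1)$. Hence $g(1)>0$ and $y(K)>0$, and the path ends in $\Omega$. This proves the claim.

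Now take an FP or a CFP that never enters $\Omega$. For an FP, interpolate $t\mathbf p(t)$ and $t\mathbf q(t)$ linearly. The paths

$$z_m(s)=(\mathbf p(K^ms),\mathbf q(K^ms)),\qquad 1\le s\le K,$$

are uniformly Lipschitz, so every subsequence has a uniformly convergent subsequence. Any limit $z$ avoids the open set $\Omega$. It is also a CFP. Indeed, best responses at states close to $z(s)$ are best responses at $z(s)$. By convexity, the difference quotients of $s\mapsto sz(s)$ over short intervals around $s$ are then best responses at $z(s)$, which gives (2).

Let $r_m$ be the largest distance of $(x,y)$ from $Z$ during the block $[K^m,K^{m+1}]$, with $r_m=\infty$ if $Z$ is empty. For every $\delta>0$ there is an $\varepsilon(\delta)>0$ such that, for all large $m$,

$$r_m\ge\delta\quad\Longrightarrow\quad L\text{ falls by at least }\varepsilon(\delta)\text{ over block }m. \tag{5}$$

Otherwise some limit $z$ would reach distance at least $\delta$ from $Z$ without any fall in $L$. By (4) it would have $w\equiv0$, contrary to the claim.

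Fix $\delta$. Cover the finite set $L(Z)$ by a finite union $N$ of open intervals of total length less than $\varepsilon(\delta)/2$, and put $\chi(s)=\int_0^s\mathbf 1_{\mathbb R\setminus N}$. Choose $\delta_0>0$ so that $L\in N$ within distance $\delta_0$ of $Z$.

Let $m$ be large. If $r_m<\delta_0$, then $\chi(L)$ is constant on block $m$. If $r_m\ge\delta_0$, then $\chi(L)$ does not increase from the start of the block to its end, by (5). If $r_m\ge\delta$, it falls by at least $\varepsilon(\delta)/2$. As $\chi(L)$ is bounded, the last case occurs only finitely often. Thus $r_m\to0$. Since $Z$ is finite and the path is continuous, it converges to a point of $Z$. □

From now on let $(x,y)\to(\xi,0)\in Z$. Choose a time $T$ from which on $x$ stays in an interval around $\xi$ containing no other breakpoint. Let $g_-$ and $g_+$ be the values of $g$ immediately to the left and to the right of $\xi$, and put

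$$D=|g_-|+|g_+|,\qquad u=t(x-\xi),\qquad v=ty/D .$$

For $t\ge T$ we have $|u'|\le1$, $|v'|\le M/D$, and

$$u'=\begin{cases}1-\xi,&v>0,\\-\xi,&v<0,\end{cases}\qquad v'=\begin{cases}g_-/D,&u<0,\\ g_+/D,&u>0.\end{cases} \tag{6}$$

We call the limit *cyclic* if $g_->0>g_+$.

**Lemma 2** *If the limit is not cyclic, then $(u,v)$ is bounded, both for FP and for CFP.*

*Proof* Exchanging the strategies of player 1 replaces $(u,v,g_-,g_+)$ by $(-u,-v,-g_+,-g_-)$. We may therefore assume $g_+>0$. The quadrant $u,v>0$ is not visited from time $T$ on, since the path would stay there and $x$ would tend to 1.

On a maximal time interval with $u>0$ we thus have $v\le0$, and $v$ is strictly increasing. So $v<0$ except possibly at the last instant, and $u$ decreases throughout the interval. Hence $u\le\max(u(T),1)$. If $g_-<0$, the symmetric argument bounds $u$ from below.

Suppose instead that $g_->0$. On a maximal time interval with $v<0$, the coordinate $u$ is strictly decreasing. It vanishes at most once, and at all other times $v$ increases. Hence $v$ is bounded below. On a maximal time interval with $u<0$, the coordinate $v$ increases at rate $g_-/D$. After a bounded time it is positive, and from then on $u$ increases. So $u$ is again bounded below.

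Finally, while $v$ keeps a strict sign, $u$ moves monotonically at speed at least $\min(\xi,1-\xi)$. Since $u$ is bounded, such intervals have bounded length. Therefore $v$ is bounded. □

In the cyclic case put $\eta=-g_+/D\in(0,1)$. Then $v'=1-\eta$ for $u<0$, and $v'=-\eta$ for $u>0$. Define

$$\psi(u)=u^-+\eta u,\qquad \varphi(v)=v^+-\xi v,\qquad H(u,v)=\psi(u)+\varphi(v). \tag{7}$$

The function $H$ lies between a positive multiple of $|u|+|v|$ and $|u|+|v|$ itself. On each open quadrant it is linear with gradient $(-v',u')$, which is orthogonal to the motion. We write $H(t)$ for $H(u(t),v(t))$.

**Lemma 3** *If the limit is cyclic, then $H(t)$ is constant for $t\geq T$ along a CFP, and $H(t)=O(\sqrt t)$ along an FP.*

*Proof* Along a CFP the derivative of $\varphi(v)$ is $\dot u\dot v$ almost everywhere. This follows from (6) where $v\ne0$, and both sides vanish almost everywhere on the set where $v=0$. Likewise $\psi(u)$ has derivative $-\dot u\dot v$. So $H$ is constant.

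Along an FP, every step changes $H$ by at most a constant $C$, and a step within an open quadrant does not change it. Suppose $H(t)=h$. Then one coordinate has modulus at least $h/2$. For a suitable constant $c>0$, it keeps its strict sign during the next $\lfloor ch\rfloor$ steps. During these steps the other coordinate is strictly monotone, so at most two of them change $H$.

Consequently $H\le h+2C$ during the next $\max(1,\lfloor ch\rfloor)$ steps. Over this block $H^2$ grows by at most $4Ch+4C^2$, which is at most a constant times the length of the block. Concatenating such blocks gives $H(t)^2=O(t)$. □

It remains to return to the original state space. Let $J$ be the set of pure best responses at $\xi$. From time $T$ on player 2 uses only strategies in $J$, so $\mathbf q(t)$ is within $O(1/t)$ of a strategy supported on $J$. Since $(\xi,0)\in Z$, the numbers $a_j$, $j\in J$, include both signs. By mixing in a suitable $j\in J$ with weight $O(|y|+1/t)$, we obtain a strategy supported on $J$ that makes player 1 indifferent. It forms an equilibrium with $(\xi,1-\xi)$. Hence

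$$d(t)=O\big((1+|u|+|v|)/t\big),$$

and Lemmas 2 and 3 complete the proof of the theorem. □

The rate for CFP cannot be improved, as any path heading for a strict equilibrium shows. We now turn to the sharpness of the rate for FP.

## 4 The Exact Rate of FP in 2×n Games

Let the game be strongly nondegenerate. At a breakpoint $\xi$ there are exactly two pure best responses: $j$, which is optimal just to the left of $\xi$, and $k$, which is optimal just to the right. An equilibrium with $0<x<1$ has $y=0$, so $x$ is a breakpoint. An equilibrium with $x\in\{0,1\}$ is strict. Thus there are finitely many equilibria, and each point of $Z$ corresponds to exactly one.

By Theorem 1, every FP converges to a single equilibrium. This equilibrium is strict, or a *saddle* ($g_-<0<g_+$), or *cyclic* ($g_->0>g_+$). In the first two cases Section 3 gives $d(t)=O(1/t)$.

A cyclic equilibrium has $p_1=\xi$, $q_j=\eta$ and $q_k=1-\eta$. If $\alpha$ is the weight of $j$ in $\mathbf b^2(t)$, then for $t\ge T$

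$$u'=\beta-\xi,\qquad v'=\alpha-\eta. \tag{8}$$

In particular, $t(q_j-\eta)-v$ is constant for $t\ge T$. With indices modulo 4, put

$$(c_1,c_2,c_3,c_4)=(1-\xi,\ \eta,\ \xi,\ 1-\eta),\qquad \kappa_i=c_{i-1}c_i,\qquad \sigma=c_1c_2c_3c_4 .$$

Then

$$\sum_{i=1}^4 c_i=2,\qquad \sum_{i=1}^4\frac1{\kappa_i}=\frac1\sigma,\qquad \kappa:=\max_i\kappa_i=\max(\xi,1-\xi)\max(\eta,1-\eta)\ge\frac14 .$$

The set $\{H\le h\}$ is the quadrilateral with vertices $(0,h/c_1)$, $(h/c_2,0)$, $(0,-h/c_3)$ and $(-h/c_4,0)$. Its area is $h^2/(2\sigma)$. We measure the size of the spiral by

$$V(t)=\frac{H\big(p_1(t)-\xi,\ q_j(t)-\eta\big)^2}{2\sigma}.$$

This is the area, in the $(p_1,q_j)$-plane, of the quadrilateral of this shape around the equilibrium that passes through the current beliefs. By homogeneity and Lemma 3,

$$tV(t)=\frac{H(t)^2}{2\sigma t}+O(1/\sqrt t). \tag{9}$$

**Theorem 2** *Suppose that an FP in a strongly nondegenerate $2\times n$ game converges to a cyclic equilibrium.*

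*(a) We have $\limsup tV(t)\le2$.*

*(b) If the process is standard, or if it is pure and at least one of $\xi,\eta$ is irrational, then $\liminf tV(t)\ge\kappa\ge1/4$.*

*(c) If the process is standard and $\xi,\eta$ are rational, then $tV(t)$ converges to a rational number.*

*Each of the bounds $2$ and $\kappa$ is attained by a standard process in some game.*

*Proof* We begin with (a). Let $(\hat u,\hat v)$ be the successor of $(u,v)$. The linear form with coefficients $(\eta-\alpha,\beta-\xi)$ agrees with $H$ at $(u,v)$, and by (8) it has the same value at $(\hat u,\hat v)$. Therefore

$$H(t+1)-H(t)=(\hat u^-+\alpha\hat u)+(\hat v^+-\beta\hat v). \tag{10}$$

The first term lies in $[0,|\hat u|]$ and vanishes if $u$ and $\hat u$ have the same strict sign. The second term has the corresponding properties for $v$. So $H$ is nondecreasing for $t\ge T$. We show that

$$H(t)\le2\sqrt{\sigma t}+O(1). \tag{11}$$

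This is clear if $H$ is bounded, so suppose $H\to\infty$. By (6), the path then winds clockwise around the origin. It crosses the half-axis containing the $i$th vertex monotonically, in steps of size $c_i$. By (10), this crossing raises $H$ only in the step that first lands strictly on the new side, and by at most $c_i$. So one revolution raises $H$ by at most 2.

Consider a revolution that starts at level $h$. It passes within a bounded distance of each vertex of $\{H\le h\}$. Between vertices $i-1$ and $i$, one coordinate covers the distance $h/c_{i-1}+O(1)$ at speed $c_i$, which takes $h/\kappa_i+O(1)$ rounds. The revolution thus lasts $h/\sigma+O(1)$ rounds.

For a constant $C$ and $h\ge C$, the quantity $(H-C)^2$ grows by at most $4(h-C)+4$ during the revolution. If $C$ is large enough, this is at most $4\sigma$ times the duration of the revolution. Summing over revolutions gives (11), and (a) follows from (9).

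For (b) and (c) the process is pure. A *run* is a maximal block of rounds after time $T$ in which $(\beta,\alpha)$ is constant.

If $(\beta,\alpha)=(1,1)$, then $v\ge0$, and $v>0$ in the next round. So only player 2 can end this run, and she eventually does, because $u$ increases. The other three pairs are analogous. Hence all runs are finite, and they follow the cyclic order

$$(1,1),\quad(1,0),\quad(0,0),\quad(0,1).$$

This is an instance of the improvement principle of Monderer and Sela (1997).

Discard the first run, and number the others so that run $i$ has the pair $(1,1)$ when $i\equiv1\pmod4$. Let $\ell_i$ be the length of run $i$. Define the *overshoot* $o_i$ as the value of $|u|$ (for odd $i$) or $|v|$ (for even $i$) at the start of run $i+1$. Then $0\le o_i\le c_i$. Moreover, $o_i=0$ exactly when the player who ends run $i$ is indifferent as she switches.

**Lemma 4** *The run lengths of a pure FP satisfy*

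$$c_{i+1}\ell_{i+1}=c_{i-1}\ell_i+o_{i-1}+o_{i+1}. \tag{12}$$

*Consequently $\ell_{i+4}\ge\ell_i+1$, unless $o_{i-1},\dots,o_{i+4}$ all vanish.*

*Proof* Follow the coordinate that defines $o_{i-1}$. During run $i$ it moves away from zero at speed $c_{i-1}$, and its modulus reaches $o_{i-1}+c_{i-1}\ell_i$. During run $i+1$ it moves back at speed $c_{i+1}$ and ends at distance $o_{i+1}$ on the other side of zero. This is (12).

Multiplication by $c_i$ gives

$$\kappa_{i+1}\ell_{i+1}-\kappa_i\ell_i=c_i(o_{i-1}+o_{i+1})\in[0,1]. \tag{13}$$

Adding four consecutive equations, we obtain

$$\kappa_i(\ell_{i+4}-\ell_i)=\sum_{r=i}^{i+3}c_r(o_{r-1}+o_{r+1}). \tag{14}$$

If one of these overshoots is positive, then $\ell_{i+4}-\ell_i$ is a positive integer. □

Under the hypotheses of (b), any four consecutive overshoots eventually include a positive one. Indeed, a player with a fixed ranking switches at a tie in only one of the two directions, and a player who repeats optimal strategies never switches at a tie. If $\xi$ is irrational, then $u(t)\equiv u(T)-(t-T)\xi\pmod1$ vanishes at most once. The same holds for $v$ if $\eta$ is irrational.

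Fix a large $i$ with $\kappa_i=\kappa$. Put $h_m=\kappa\ell_{i+4m}$, and let $\tau_m$ be the first round after run $i+4m$. At that time one coordinate is bounded. The other has modulus $c_{i-1}\ell_{i+4m}+O(1)$, which enters $H$ with coefficient $c_i$. Together with (13) and Lemma 4, this yields

$$H(\tau_m)=h_m+O(1),\qquad \tau_{m+1}-\tau_m=\frac{h_m}\sigma+O(1),\qquad h_{m+1}\ge h_m+\kappa. \tag{15}$$

It follows that

$$h_{m+1}^2-h_m^2\ge2\kappa h_m=2\kappa\sigma(\tau_{m+1}-\tau_m)+O(1).$$

Summation gives $h_m^2\ge2\kappa\sigma\tau_m-O(m)$. By (11) and (15), both $m$ and $\tau_{m+1}-\tau_m$ are $O(\sqrt{\tau_m})$. As $H$ is nondecreasing,

$$H(t)^2\ge2\kappa\sigma t-O(\sqrt t). \tag{16}$$

By (9), this proves (b).

For (c), let $\xi$ and $\eta$ be rational with common denominator $e$. By (8), $u$ and $v$ stay in fixed cosets of $e^{-1}\mathbb Z$, so the overshoots take finitely many values. Choose $P>0$ so that all the numbers $P/\kappa_i$ are integers.

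For a standard process, $\ell_{i+1}$ is the least integer $\ell$ for which $c_{i+1}\ell-c_{i-1}\ell_i-o_{i-1}$ is nonnegative, or the least for which it is positive. Which rule applies depends only on $i$ modulo 4. Adding $P/\kappa_i$ to $\ell_i$ therefore adds $P/\kappa_{i+1}$ to $\ell_{i+1}$ and leaves $o_{i+1}$ unchanged. So the state

$$\big(i\bmod4,\ o_{i-1},\ o_i,\ \ell_i\bmod P/\kappa_i\big)$$

ranges over a finite set and determines its successor. It is eventually periodic.

By (14), the increments $h_{m+1}-h_m$ are then eventually periodic. They are positive integer multiples of $\kappa$, so their mean $\lambda$ is positive and rational. Now (15) gives $h_m=\lambda m+O(1)$ and $\tau_m=\lambda m^2/(2\sigma)+O(m)$. By (9) and the monotonicity of $H$, we get $tV(t)\to\lambda$.

Finally we show that both bounds are attained. In a $2\times2$ game with a cyclic equilibrium, (8) holds from $T=1$ on, and $v=t(q_j-\eta)$.

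For the upper bound take matching pennies,

$$A=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \xi=\eta=\frac12. \tag{17}$$

Let $p_1(1)=q_1(1)=1$, and let both players repeat optimal strategies. Then $u,v\in\frac12\mathbb Z$, and every overshoot equals $1/2$. By (12), $\ell_{i+1}=\ell_i+2$, so $\lambda=2$.

For the lower bound take $\xi=1/3$ and $\eta=1/5$, with $p_1(1)=1/2$ and $q_j(1)=3/10$. The first three runs have lengths $1,3,1$. Induction with (12) shows that the overshoots alternate between $1/10$ and $1/6$, and that the subsequent run lengths are

$$m,\quad 4m+1,\quad 8m+3,\quad 2m+1\qquad(m=1,2,\dots).$$

Here $\lambda=\kappa=8/15$. □

In terms of payoffs, the upper bound has a leading term that depends neither on the game nor on $n$.

**Corollary 1** *In a strongly nondegenerate $2\times n$ game with payoffs in $[0,1]$, every FP satisfies*

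$$G(t)\le\frac1{\sqrt t}+O\Big(\frac1t\Big).$$

*The coefficient 1 cannot be lowered.*

*Proof* Only a cyclic limit needs attention. By Lemma 3, the quantities $x-\xi$, $y$ and $q_j-\eta$ are $O(1/\sqrt t)$. The contribution of player 1 to $G$ is therefore

$$y^+-xy=D\varphi(v)/t+O(1/t).$$

Write $(B\mathbf p)_k-(B\mathbf p)_j=E(x-\xi)$, where $E>0$. Up to $O(1/t)$, player 2 contributes $Eq_j(x-\xi)$ if $x\ge\xi$, and $Eq_k(\xi-x)$ otherwise. Hence

$$G(t)=\frac{D\varphi(v)+E\psi(u)}t+O(1/t). \tag{18}$$

For payoffs in $[0,1]$ we have $D,E\le2$. So (11) gives $G(t)\le4\sqrt{\sigma/t}+O(1/t)$, and $\sigma\le1/16$.

The process constructed in the game (17) has $D=E=2$, $\sigma=1/16$ and $H(t)^2/(2\sigma t)\to2$. For this process $\sqrt t\,G(t)\to1$. □

Some assumption on ties is needed for a lower bound. If the players in (17) start from pure beliefs and switch whenever they are indifferent, then all overshoots vanish, the runs have constant length, and $d(t)=O(1/t)$. In almost every game, however, no choice of pure responses can produce such fast convergence to a mixed equilibrium.

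**Corollary 2** *For Lebesgue almost every $2\times n$ game, every pure FP either plays a fixed strict equilibrium from some round on, or converges to a cyclic equilibrium with*

$$d(t)=\Theta(1/\sqrt t)\qquad\text{and}\qquad G(t)=\Theta(1/\sqrt t).$$

*In particular, in almost every game without a pure equilibrium, these are the exact orders for all initial beliefs and all pure tie-breaking rules.*

*Proof* Almost every game is strongly nondegenerate and has only irrational breakpoints. The breakpoints and the best responses of player 2 depend only on $B$. So almost every game also satisfies

$$\xi g_-+(1-\xi)g_+\ne0 \tag{19}$$

at each breakpoint $\xi$. Fix such a game, and a pure FP that never enters $\Omega$.

Suppose that its limit is a saddle. From time $T$ on, the strategy pair $(1,k)$ can be played only if $u,v\ge0$, and it leads into the quadrant $u,v>0$. Likewise $(2,j)$ leads into the quadrant $u,v<0$. Both are impossible, as in Lemma 2. Thus only $(1,j)$ and $(2,k)$ are played. Then $q_j\to\xi$, and $y\to0$ contradicts (19).

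The limit is therefore cyclic, and $H(t)=\Theta(\sqrt t)$ by (11) and (16). The assertion for $G$ follows from (18), which does not require normalized payoffs. The assertion for $d$ follows from Theorem 1 and $G=O(d)$. □

## 5 FP from Random Initial Beliefs

Theorem 2 confines $tV(t)$ asymptotically to $[\kappa,2]$ for standard processes. We do not know whether it converges when $\xi$ or $\eta$ is irrational. For $n=2$, the following identity shows that the typical constant is 1, in the sense of mean passage times.

**Theorem 3** *Consider FP in a nondegenerate $2\times2$ game with a cyclic equilibrium, with $(p_1(1),q_j(1))$ uniformly distributed on the unit square. For every Borel set $W\subset\mathbb R^2$, the expected number of rounds with $t\,(p_1(t)-\xi,\ q_j(t)-\eta)\in W$ equals the area of $W$. In particular, for every $s>0$, the nondecreasing sequence $t^2V(t)$ stays at or below $s$ for exactly $s$ rounds on average.*

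*Proof* Here $(u,v)=t(p_1-\xi,q_j-\eta)$. Let $X$ be the plane without the null set where $u\in\mathbb Z+\xi\mathbb Z$ or $v\in\mathbb Z+\eta\mathbb Z$. On $X$ there are no ties, and FP iterates the map

$$\Phi(u,v)=\big(u+\mathbf 1_{v>0}-\xi,\ \ v+\mathbf 1_{u<0}-\eta\big).$$

The initial point is uniform on $R=X\cap\big((-\xi,1-\xi)\times(-\eta,1-\eta)\big)$, which has area 1.

The map $\Phi$ translates each quadrant. After a shift by $(\xi,\eta)$, the four images are

$$\{u<1,\ v>1\},\quad\{u>1,\ v>0\},\quad\{u>0,\ v<0\},\quad\{u<0,\ v<1\}.$$

They are disjoint and, up to boundary lines, cover the complement of the unit square. So $\Phi$ is an area-preserving bijection from $X$ onto $X\setminus R$. It follows that the sets $\Phi^m(R)$, $m\ge0$, are disjoint.

These sets also cover $X$. A point outside all of them would have an infinite backward orbit. Such an orbit cannot remain in one quadrant, because in each quadrant one coordinate moves away from zero at constant speed in forward time. So it contains infinitely many complete runs, all with positive overshoots. The proof of Lemma 4 applies to these runs and gives $\ell_{i-4}\le\ell_i-1$ indefinitely. This is impossible for positive integers.

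At time $t$ the point $(u,v)$ is uniform on $\Phi^{t-1}(R)$. Summing over $t$ proves the first assertion. For the second, note that $t^2V(t)=H(t)^2/(2\sigma)$, and take $W=\{H^2\le2\sigma s\}$, which has area $s$. □
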